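# Exact step-size conditions for a prediction-correction primal-dual hybrid gradient algorithm on explicit parameter regions

Claude

*Autonomous unpublished manuscript*

**Abstract** Alipour, Eslahchi and Hajarian introduced a prediction-correction primal-dual hybrid gradient algorithm (NPC-PDHG) with four correction parameters for linearly constrained convex problems. Their sufficient conditions for convergence include two equality constraints on these parameters. We remove both equalities and find the necessary and sufficient step-size bound on an explicit parameter region with nonempty interior. For the parameters of their experiments, the bound on $\|A\|^2/(rs)$ rises from $2.83$ to $4.04$, whereas no problem-independent contraction inequality holds beyond $2.95$. On a second explicit region we characterize convergence for each individual matrix $A$, and the admissible step sizes may then form two disjoint intervals. Under our convergence conditions the squared residual is $o(1/N)$ in a nonergodic sense, and an anchored variant has rate $O(1/N^2)$.

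**Keywords** Prediction-correction method · Convex minimization · Linear constraints · Exact step-size condition

## 1 Introduction

This paper concerns the problem

$$\min\{f(x)\mid Ax=b\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. We always assume that the Lagrangian $\mathcal L(x,y)=f(x)-y^T(Ax-b)$ has a nonempty set $\Omega^*$ of saddle points. This is automatic when $f$ is finite and (1) is solvable.

The augmented Lagrangian method [10] has subproblems that couple $f$ with $A$. The primal-dual hybrid gradient (PDHG) method [21] needs only the proximal operator of $f$ and products with $A$ and $A^T$. It takes a primal step of size $1/r$ and a dual step of size $1/s$, and it can fail to converge [8]. Its convergent modifications usually restrict the quantity

$$\kappa=\|A\|^2/(rs).$$

The method of Chambolle and Pock [3] converges for $\kappa<1$, a bound later raised to $4/3$ (see [7]). With extrapolation parameter $\theta>1/2$ the sharp bound is $4/(1+2\theta)$ [2], and a sufficient bound for $0<\theta\le1/2$ is given in [17]. Adaptive step sizes are studied in [19]. Using the contraction approach of He and Yuan [9], Ma, Bi and Gao [14] added a correction step to PDHG and reached $\kappa<4$. Alipour, Eslahchi and Hajarian [1] generalized that scheme as follows.

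**NPC-PDHG method.**

**Input:** $r,s>0$, real numbers $\alpha,\beta,\omega_1,\omega_2$, and $v^0=(x^0,y^0)$.

**Prediction:**

$$\tilde x^k=\operatorname{prox}_{f/r}\big(x^k+\tfrac1rA^Ty^k\big),\qquad \tilde y^k=y^k-\tfrac1s(A\tilde x^k-b).$$

**Correction:**

$$\begin{aligned}x^{k+1}&=\tilde x^k-\tfrac{1-\omega_1}{2r}A^T(y^k-\tilde y^k)-\alpha\omega_1(x^k-\tilde x^k),\\ y^{k+1}&=y^k-\tfrac{1-\omega_2}{s}\Big(A\big(x^{k+1}+\tfrac12(\tilde x^k-x^k)\big)-b\Big)-\beta\omega_2(y^k-\tilde y^k).\end{aligned}$$

We write one iteration as $v^{k+1}=Tv^k$ and use the abbreviations

$$a=1+\alpha\omega_1,\quad p=\tfrac{1-\omega_1}2,\quad c=(1-\omega_2)(a-\tfrac12),\quad d=1-\omega_2+\beta\omega_2,$$

$$h=\tfrac14(1-\omega_1)(1-\omega_2),\quad q=ad,\quad \mu=p+c+d-q,\quad \nu=q+2\mu .$$

The main theorem of [1] gives convergence and an $O(1/N)$ squared residual. Its two equality conditions force $\omega_1=-\omega_2$ and, unless $\omega_2=2$, also $\alpha\omega_1=0$. Then $a=\mu=1$, and its remaining conditions read

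$$h\kappa<q,\qquad (1-3h)\kappa<2-q.\tag{2}$$

In particular $q<2$. The exceptional cases $\omega_2=2$, $\alpha\ne0$ and $q\le0$ are discussed in Remark 1.

For $q,\mu>0$ put $\kappa_*=\min\{\kappa_1,\kappa_2\}$, where

$$\kappa_1=\begin{cases}\min\{q,\mu\}/h,&h>0,\\ \infty,&h\le0,\end{cases}\qquad \kappa_2=\begin{cases}8/\big(\nu+\sqrt{\nu^2-48h}\big),&\nu^2\ge48h,\\ \infty,&\nu^2<48h.\end{cases}\tag{3}$$

Our main results, all for $q,\mu>0$, are the following.

- Suppose $a=1$ and $q\le5\mu$, or $1\le a<2$ and $q\le3\mu/2$. Then the method converges on all problems with a given $\kappa$ **if and only if** $\kappa<\kappa_*$ (Theorem 4). This settles every parameter choice with $q>0$ to which (2) applies.
- Suppose $1\le a<2$, $h>0$ and $2\mu(q-\mu)\le3h$. Then, for each fixed $A$, convergence for all $f$ and $b$ is equivalent to explicit inequalities on the singular values of $A$ (Theorem 5).
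- In these convergent cases the squared residual is $o(1/N)$ (Theorem 3). For an anchored variant it is $O(1/N^2)$ (Theorem 6).

The order $O(1/N^2)$ is known for Halpern iterations of nonexpansive maps [6,12], including PDHG [13]. Here $T$ need not be nonexpansive, and the contraction inequality used in [1,14] fails in part of our region (Proposition 2).

We therefore combine convexity inequalities from many iterations, using tools from control theory. These are the Zames–Falb multipliers [18,20], their exponentially weighted form [4,11], and the homotopy principle of [15]. The main task is to construct one multiplier that serves all singular values at once and also controls differences of iterates.

Section 2 fixes the notation. Section 3 proves convergence, the rate and the exact conditions. Section 4 treats the anchored method, Section 5 evaluates the bounds, and Section 6 concludes.

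## 2 Preliminaries

We use the norm $\|v\|^2=\|x\|^2+\frac sr\|y\|^2$ and write $\Delta u_k=u_{k+1}-u_k$. Put $B=A/\sqrt{rs}$, $\Lambda=B^TB$, and

$$Q(\lambda)=\lambda(q-h\lambda),\quad V(\lambda)=2\lambda(\mu-h\lambda),\quad U=4-Q-V=4-\nu\lambda+3h\lambda^2,\quad P=Q+\tfrac V2 .$$

For $q,\mu>0$, the number $\kappa_*$ is the first positive zero of $QVU$. For $0<a<2$ let $\gamma=(2-a)/a$.

**Condition (C).** We have $0<a<2$. A compact set $\Sigma\subset[0,\infty)$ contains $0$ and the eigenvalues of $\Lambda$, and $q-h\lambda$, $\mu-h\lambda$ and $U$ are positive on $\Sigma$. Moreover, one of the following holds throughout $\Sigma$:

- (C1) $a\ge1$ and $\sqrt Q<\sqrt U+(\sqrt2\,V)^{1/2}$;
- (C2) $a=1$ and $6(\mu-h\lambda)>q-h\lambda$;
- (C3) $2(\mu-h\lambda)>\gamma(q-h\lambda)$.

Under (C), both $Q$ and $V$ lie between positive multiples of $\lambda$ on $\Sigma$. The letter $C$ denotes constants that depend only on $\alpha,\beta,\omega_1,\omega_2$ and $\Sigma$, and in the lemmas on the multiplier under consideration.

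**Proposition 1** [16] *A map $J:\mathbb R^n\to\mathbb R^n$ is the proximal operator of a closed proper convex function if and only if it is nonexpansive and is the gradient of a convex function.*

We call such a map *normalized* if $J(0)=0$. Then $J=\operatorname{prox}_F$ with $F\ge F(0)=0$. The vectors $\xi=J(o)$ and $g=o-\xi$ satisfy $g\in\partial F(\xi)$ and $0\le F(\xi)\le\langle g,\xi\rangle$.

Fix any reference point $\bar v=(\bar x,\bar y)$ and let $\bar o=\bar x+A^T\bar y/r$. The map

$$J(o)=\operatorname{prox}_{f/r}(\bar o+o)-\operatorname{prox}_{f/r}(\bar o)$$

is normalized. We represent $v-\bar v$ isometrically by $u=(X,Y)=(x-\bar x,\sqrt{s/r}\,(y-\bar y))$. Substitution in the correction step shows that $Tv-T\bar v$ is represented by $\Phi(u)=u^+=(X^+,Y^+)$, where $\xi=J(X+B^TY)$ and

$$X^+=(1-a)X+(a-p\Lambda)\xi,\quad Y^+=Y+cBX-B(c+d-2h\Lambda)\xi,\quad g=X+B^TY-\xi.\tag{4}$$

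We often regard (4) simply as linear relations among $u,u^+,\xi,g$. The identity $2ah-cp=h$ is used repeatedly.

**Lemma 1** *Let $B=\sqrt\lambda>0$ be a scalar and $J(o)=\chi o$. The linear map $\Phi$ has spectral radius less than one if and only if*

$$\chi Q>0,\qquad \chi V/2+(1-\chi)a>0,\qquad \chi U+(1-\chi)(4-2a)>0 .$$

*Proof* In the variable $w=z-1$, the characteristic polynomial is $w^2+(\chi P+(1-\chi)a)w+\chi Q$. A real monic quadratic in $z$ has both roots in the open unit disc exactly when it is positive at $z=\pm1$ and its constant term is less than one. □

For a real Laurent polynomial $\Pi(z)=\sum_j\pi_jz^j$ and square-summable sequences, extended by zero to $k<0$, define

$$\mathcal T_\Pi(g,\xi)=\sum_{k,j}\pi_j\langle g_{k+j},\xi_k\rangle .$$

On the unit circle write $z=e^{2i\varphi}$, $w=z-1$, $\sigma=\sin\varphi$, $\tau=\cos\varphi$, and set

$$D_\Pi(\varphi,\lambda)=\operatorname{Re}\big[\Pi(z)(\bar w+a)(w+P+Q/w)\big].$$

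This is an even trigonometric polynomial in $\varphi$, because $\operatorname{Re}(1/w)=-1/2$. We have

$$w+a=ae^{i\varphi}(\tau+i\gamma\sigma),\qquad w+P+Q/w=\frac{e^{i\varphi}}{2\sigma}\big(V\sigma\tau+i(U\sigma^2-Q\tau^2)\big),$$

and hence

$$\tfrac2aD_\Pi=V\tau(\tau\operatorname{Re}\Pi+\gamma\sigma\operatorname{Im}\Pi)+(U\sigma^2-Q\tau^2)\big(\gamma\operatorname{Re}\Pi-\tfrac\tau\sigma\operatorname{Im}\Pi\big).\tag{5}$$

We call $\Pi$ *dissipative* if $D_\Pi\ge\epsilon_0(\sigma^2+\lambda)$ on $[0,\pi/2]\times\Sigma$ for some $\epsilon_0>0$. For bounded degree, (5) gives $|D_\Pi|\le C(\sigma^2+\lambda)\max_j|\pi_j|$. Dissipativity therefore survives small perturbations of bounded degree.

We call $\Pi$ *admissible* if

$$|z-1|^2\,\Pi(z)=\sum_{j\ne0}m_j(1-z^j)\quad\text{with all }m_j\ge0.\tag{6}$$

Here necessarily $m_j=\pi_{j+1}-2\pi_j+\pi_{j-1}$.

## 3 Convergence analysis

Condition (C) is assumed up to and including Theorem 3. We start with a one-step estimate, which is weaker than a contraction. Let $G=(qI-hBB^T)^{-1}$ and

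$$\|u\|_H^2=\|X\|^2+\langle aY+cBX,G(aY+cBX)\rangle .$$

This Hilbert norm satisfies $\|u\|/C\le\|u\|_H\le C\|u\|$.

**Lemma 2** *Suppose (4) holds and $\langle g,\xi\rangle\ge0$. With $\delta=u-u^+$,*

$$\|X-\xi\|+\|B\xi\|\le C\|\delta\|,\qquad \langle u,\delta\rangle_H\ge-C\|\delta\|^2,\qquad \|u^+\|_H^2\le\|u\|_H^2+C\|\delta\|^2 .$$

*Proof* Put $e_1=X-\xi$ and $e_2=B\xi$. Then

$$\delta_X=ae_1+pB^Te_2,\qquad \delta_Y=-cBe_1+(d-2hBB^T)e_2 .$$

Hence $e_2=G(a\delta_Y+cB\delta_X)$, which gives the first bound. Also,

$$\langle u,\delta\rangle_H=a\big(\langle X,e_1\rangle+\langle Y,e_2\rangle\big)+(p+c)\langle Be_1+e_2,e_2\rangle .$$

The first bracket equals $\langle g,\xi\rangle+\|e_1\|^2\ge0$. This proves the second bound, and the third follows by expanding $\|u-\delta\|_H^2$. □

If $\bar v\in\Omega^*$, then $(e_1,e_2)$ represents $v-\tilde v$. Thus

$$\|v-\tilde v\|\le C\|v-Tv\|.\tag{7}$$

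The left side controls the optimality residuals, since $A\tilde x-b=s(y-\tilde y)$ and $A^Ty+r(x-\tilde x)\in\partial f(\tilde x)$. In particular, the fixed points of $T$ are exactly the saddle points.

**Lemma 3** *Let $\Pi$ be dissipative. Suppose $(u_k,\xi_k,g_k)_{k\ge0}$ satisfies (4) with $u_{k+1}=u_k^+$ and tends to zero geometrically. If all $\langle g_k,\xi_k\rangle\ge0$ and $\mathcal T_\Pi(g,\xi)\ge0$, then*

$$\mathcal T_\Pi(g,\xi)+\sup_k\|u_k\|^2+\sum_k\|\Delta u_k\|^2\le C\|u_0\|^2 .$$

*One constant serves for all sufficiently small perturbations of $\Pi$ of bounded degree.*

*Proof* Let $\mathcal S=\sup_k\|u_k\|$. Then $\|\xi_k\|\le\|\xi_k+g_k\|\le C\mathcal S$. With the convention $0^0=1$, define

$$\eta_0=0,\quad \eta_{k+1}=(1-a)\eta_k+\xi_k,\quad \zeta_k=-Y_k-B(c+d-2h\Lambda)\eta_k-\tfrac ca(1-a)^kBX_0 .$$

Both sequences are bounded by $C\mathcal S$, and $\|\zeta_0\|\le C\|u_0\|$. From (4),

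$$\begin{gathered}X_k=(a-p\Lambda)\eta_k+(1-a)^kX_0,\qquad \Delta\zeta_k=G^{-1}B\eta_k,\\ -g_k=\Delta\eta_k+P(\Lambda)\eta_k+B^T\zeta_k-(1-a)^k(I-\tfrac ca\Lambda)X_0 .\end{gathered}\tag{8}$$

Put $\mathcal D=\sum_k(\|\Delta\eta_k\|^2+\|B\eta_k\|^2)$. The first line of (8) bounds $\sum_k\|\Delta u_k\|^2$, and Lemma 2 then bounds $\mathcal S$:

$$\mathcal S^2+\sum_k\|\Delta u_k\|^2\le C\mathcal D+C\|u_0\|^2.\tag{9}$$

Write $\hat\eta(z)=\sum_{k\ge0}\eta_kz^{-k}$, and similarly for the other sequences. Then

$$\hat\xi=(w+a)\hat\eta,\qquad w\hat\zeta=G^{-1}B\hat\eta+z\zeta_0 .$$

Let $\Psi=\Pi(z)(z^{-1}-1+a)$, and let $\int$ denote the mean over the unit circle. Hermitian products are linear in their first argument. Parseval's identity and (8) give

$$-\mathcal T_\Pi=\int\operatorname{Re}\Big[\Psi\langle(w+P(\Lambda))\hat\eta,\hat\eta\rangle+\Psi\langle\hat\zeta,B\hat\eta\rangle\Big]+O(\|u_0\|\mathcal S).$$

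Substituting $B\hat\eta=G(w\hat\zeta-z\zeta_0)$, we obtain

$$\begin{aligned}\operatorname{Re}[\Psi\langle\hat\zeta,B\hat\eta\rangle]={}&\operatorname{Re}(\Psi/w)\Big[\langle Q(\Lambda)\hat\eta,\hat\eta\rangle+2\operatorname{Re}\langle B\hat\eta,z\zeta_0\rangle+\langle\zeta_0,G\zeta_0\rangle\Big]\\&-\operatorname{Re}[\Psi\bar z\langle\hat\zeta,G\zeta_0\rangle].\end{aligned}$$

Both $\Psi$ and $\operatorname{Re}(\Psi/w)$ are trigonometric polynomials. The integral of each term containing $\zeta_0$ therefore involves boundedly many Fourier coefficients, and is $O(\|u_0\|\mathcal S)$. Consequently

$$-\mathcal T_\Pi=\int\langle D_\Pi(\varphi,\Lambda)\hat\eta,\hat\eta\rangle+O(\|u_0\|\mathcal S)\ge\tfrac{\epsilon_0}4\mathcal D-C\|u_0\|\mathcal S .$$

Together with (9), this bounds the left side of the assertion by $C\|u_0\|\mathcal S$. In particular $\mathcal S\le C\|u_0\|$, and the assertion follows. The constants depend on $\Pi$ only through $\epsilon_0$ and bounds on its degree and coefficients. □

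The next lemma supplies the sign of $\mathcal T_\Pi$, and it is here that convexity gives more than monotonicity. The weight $\rho$ is needed only in Section 4.

**Lemma 4** *Let $\Pi$ be admissible, and let*

$$\Pi_0=1+\sum_{j\ne0}n_j(1-z^j),\qquad n_j\ge0,\tag{10}$$

*be a Laurent polynomial. For $0<\rho\le1$ there are Laurent polynomials $\Pi^\rho,\Pi_0^\rho$ of bounded degree, tending to $\Pi,\Pi_0$ as $\rho\to1$, with the following property. If $F\ge F(0)=0$ is convex, $g_k\in\partial F(\xi_k)$, and $\rho^{-k}(g_k,\xi_k)\to0$ geometrically, then*

$$\mathcal T_{\Pi_0^\rho}(\rho^{-k}g_k,\rho^{-k}\xi_k)\ge\sum_k\rho^{-2k}\langle g_k,\xi_k\rangle,\qquad \mathcal T_{\Pi^\rho}(\rho^{-k}\Delta g_k,\rho^{-k}\Delta\xi_k)\ge0 .$$

*Proof* First extend $(g_k,\xi_k)$ by zero to $k<0$. Multiply $\langle g_k,\xi_k-\xi_{k-j}\rangle\ge F(\xi_k)-F(\xi_{k-j})$ by $\rho^{-2k}$ and sum over $k\in\mathbb Z$. The right side becomes $(1-\rho^{-2j})\sum_k\rho^{-2k}F(\xi_k)$. Since $0\le F(\xi_k)\le\langle g_k,\xi_k\rangle$, the first claim holds with

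$$\Pi_0^\rho=1+\sum_jn_j\big(1+|1-\rho^{-2j}|-\rho^{-j}z^j\big).$$

For the second claim, extend the sequence instead by the constant $(g_0,\xi_0)$. Its differences then vanish for $k<0$. Put

$$E(l,k)=F(\xi_l)-F(\xi_k)-\langle g_k,\xi_l-\xi_k\rangle,\qquad \Gamma_k=\sum_j\pi_j\big(E(k-j+1,k)-E(k-j,k)\big).$$

Convexity gives $0\le E(l,k)\le\langle g_l-g_k,\xi_l-\xi_k\rangle$. Because $m_j$ is the second difference of $\pi_j$,

$$0\le\sum_{j\ne0}m_jE(k+1-j,k+1)=\Gamma_{k+1}-\Gamma_k+\sum_j\pi_j\langle\Delta g_k,\Delta\xi_{k-j}\rangle .$$

Multiplying by $\rho^{-2k}$ and summing over $\mathbb Z$ yields

$$0\le\mathcal T_{\Pi(z/\rho)}(\rho^{-k}\Delta g_k,\rho^{-k}\Delta\xi_k)+(1-\rho^2)\sum_k\rho^{-2k}|\Gamma_k| .$$

By the upper bound on $E$, the quantity $|\Gamma_k|$ is at most a fixed finite linear combination of products $\langle\Delta g_{k+i},\Delta\xi_{k+l}\rangle$. The last sum is thus at most $\mathcal T_{\Xi_\rho}(\rho^{-k}\Delta g_k,\rho^{-k}\Delta\xi_k)$, where $\Xi_\rho$ is the same combination of the monomials $\rho^{i+l}z^{i-l}$. Take $\Pi^\rho=\Pi(z/\rho)+(1-\rho^2)\Xi_\rho$. □

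We now construct the multipliers.

**Lemma 5** *There are an admissible dissipative $\Pi$ and a dissipative $\Pi_0$ of the form (10).*

*Proof* Under (C3), take $\Pi=1$. Formula (5) gives $\frac2aD_\Pi=(V-\gamma Q)\tau^2+\gamma U\sigma^2$.

Under (C2), take $\Pi=2+z$. Then $|z-1|^2\Pi=2(1-z^{-1})+(1-z^2)$, and $2D_\Pi=(3V-Q)\tau^2+U\sigma^2$.

Under (C1) we have $0<\gamma\le1$, and we construct $\Pi$ in three steps.

*Step 1: a limiting multiplier.* On $[0,\pi/2]$ let $S_*=\max\{\sigma^2-\tau^2,0\}$ and $K_*=\sqrt2\sigma\tau$. Expand them in the complete orthogonal systems $\{\sin l\varphi\}$ and $\{\cos l\varphi\}$, with $l\ge1$ odd. Two integrations by parts give

$$S_*=\sum_lt_l^*\sin l\varphi,\qquad K_*=t_1^*\cos\varphi-\sum_{l\ge3}|t_l^*|\cos l\varphi,\qquad t_l^*=\frac{8\sin(l\pi/4)}{\pi(4-l^2)} .$$

Since $K_*(0)=0$, we have $t_1^*=\sum_{l\ge3}|t_l^*|$. Note also that $t_3^*<0$.

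*Step 2: a polynomial approximation.* The function $Z(\varphi)=\max\{-\cos2\varphi,0\}/|\sigma|^3$, taken to be zero near $\pi\mathbb Z$, is even, $\pi$-periodic, nonnegative and Lipschitz. Its Fourier series therefore converges absolutely. Its Fejér means $Z_L$ are nonnegative, and their coefficients converge in $\ell^1$ to those of $Z$. For $\epsilon>0$ put

$$S=\sigma^3(Z_L+\epsilon)=\sum_{l\text{ odd}}t_l\sin l\varphi .$$

As $L\to\infty$, we have $(t_l)\to(t_l^*)+\epsilon(\frac34,-\frac14,0,\dots)$ in $\ell^1$. Choose $L$ so that this $\ell^1$ error is at most $\epsilon/2$ and $|Z_L-Z|\le\epsilon$. Then $t_1\ge\sum_{l\ge3}|t_l|$.

Set $K=\sum_{l\ge3}|t_l|(\cos\varphi-\cos l\varphi)$ and

$$M=e^{i\varphi}(K-iS)=\sum_{l\ge3,\ t_l\ne0}|t_l|\big(1-z^{(1+l\operatorname{sgn}t_l)/2}\big)+\tfrac12\Big(t_1-\sum_{l\ge3}|t_l|\Big)(1-z).\tag{11}$$

Since $K=O(\varphi^2)$ and $S=O(\varphi^3)$, the Laurent polynomial $M$ has a double zero at $z=1$. Hence

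$$\Pi=\frac{(1+\gamma)M(z)+(1-\gamma)M(1/z)}{2|z-1|^2}=\frac{\operatorname{Re}M+i\gamma\operatorname{Im}M}{4\sigma^2}$$

is an admissible Laurent polynomial. As $\epsilon\to0$, we have $S\to S_*$ and $K\to K_*$ uniformly.

*Step 3: dissipativity.* Since $\sigma\operatorname{Re}M-\tau\operatorname{Im}M=S$, formula (5) gives

$$\mathcal E:=\tfrac{8\sigma^2}aD_\Pi=V\tau(\tau\operatorname{Re}M+\gamma^2\sigma\operatorname{Im}M)+\gamma(U\sigma^2-Q\tau^2)S/\sigma .$$

Fix $\epsilon_1>0$ so small that $\gamma^2(|t_3^*|-2\epsilon_1)V-2\gamma\epsilon_1Q$ is at least a positive multiple of $\lambda$ on $\Sigma$. Then fix $\varphi_1\in(\pi/4,\pi/2)$ with $Z\le\epsilon_1$ on $[0,\varphi_1]$.

On $[0,\varphi_1]$, for small $\epsilon$, we have $\epsilon\sigma^3\le S\le2\epsilon_1\sigma^3$. By (11), $\operatorname{Re}M\ge2|t_3|\sigma^2\ge|t_3^*|\sigma^2$. The coefficient of $V$ in $\mathcal E$ equals $(\tau^2+\gamma^2\sigma^2)\operatorname{Re}M-\gamma^2\sigma S$. Therefore

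$$\mathcal E/\sigma^2\ge\gamma^2(|t_3^*|-2\epsilon_1)V-2\gamma\epsilon_1Q+\gamma\epsilon U\sigma^2,$$

which is at least a positive multiple of $\lambda+\sigma^2$.

On the compact set $[\varphi_1,\pi/2]\times\Sigma$, it suffices to show that the uniform limit $\mathcal E_*$ of $\mathcal E$ as $\epsilon\to0$ is positive. There $M$ tends to $\sigma A_1+i\tau A_2$, where $A_1=\sqrt2\tau^2+S_*$ and $A_2=\sqrt2\sigma^2-S_*$. Since $A_1\ge A_2\ge0$ and $A_1+A_2=\sqrt2$,

$$A_1+\gamma^2A_2-\gamma\sqrt2=(1-\gamma)(A_1-\gamma A_2)\ge0 .$$

It follows that

$$\begin{aligned}\sigma\mathcal E_*/\gamma&\ge\sqrt2V\sigma^2\tau^2+(U\sigma^2-Q\tau^2)(\sigma^2-\tau^2)\\&=(\sqrt U\sigma^2-\sqrt Q\tau^2)^2+\big(\sqrt2V-(\sqrt Q-\sqrt U)^2\big)\sigma^2\tau^2 .\end{aligned}$$

If $Q\le U$, the first line is positive because $\sigma>\tau$. If $Q>U$, the second line is positive by (C1) and $U>0$. Thus $\Pi$ is dissipative for small $\epsilon$.

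*Construction of $\Pi_0$ in all three cases.* For $\Pi_1=1+\chi(1-z^{-1})$, formula (5) gives

$$\tfrac2aD_{\Pi_1}=V-(\gamma-2\chi)Q+(\gamma-2\chi)U\sigma^2+O\big(\sigma^2(\sigma^2+\lambda)\big).$$

Choose $\chi>0$ slightly below $\gamma/2$. The leading terms are then at least a positive multiple of $\sigma^2+\lambda$. Since $D_{|z-1|^2\Pi}=4\sigma^2D_\Pi$, adding a large multiple of $|z-1|^2\Pi$ to $\Pi_1$ absorbs the remainder. By (6), the result has the form (10). □

The following theorem replaces the contraction property.

**Theorem 1** *Assume (C). There is $\rho_0\in(0,1)$, depending only on the correction parameters and $\Sigma$, with the following property. For every normalized $J$ and every $\rho\in[\rho_0,1]$, each sequence $u_{k+1}=\rho\Phi(u_k)$ satisfies*

$$\|u_k\|\le C\rho^k\|u_0\|,\qquad \|\Delta u_k\|\le C\rho^k\|\Delta u_0\| .$$

*If $\rho=1$, then also $\sum_k\|\Delta u_k\|^2\le C\|u_0\|^2$.*

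*Proof* Take $\Pi,\Pi_0$ from Lemma 5. Choose $\rho_0$ so that Lemma 3 applies with one constant to all $\Pi^\rho,\Pi_0^\rho$ with $\rho_0\le\rho\le1$, and fix such a $\rho$. The component of $Y$ in $\ker B^T$ is multiplied by $\rho$ at each step and affects nothing else. We may therefore assume $Y\in\operatorname{range}B$.

Both $\rho^{-k}(u_k,\xi_k,g_k)$ and $\rho^{-k}\Delta(u_k,\xi_k,g_k)$ satisfy the linear relations (4). By monotonicity of $\partial F$, both satisfy the pointwise sign condition of Lemma 3. So if $\rho^{-k}u_k\to0$ geometrically, Lemmas 3 and 4 give all three estimates, together with

$$\sum_k\rho^{-2k}\langle g_k,\xi_k\rangle\le C\|u_0\|^2.\tag{12}$$

To remove the decay assumption, consider $J_t=tJ+\frac{1-t}2I$ for $0\le t\le1$. These maps are normalized by Proposition 1. Let $\Phi_t$ be the corresponding iteration maps. Call $t$ *good* if $\rho^{-k}u_k\to0$ geometrically along every orbit of $\rho\Phi_t$.

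The value $t=0$ is good. This follows from the singular value decomposition and Lemma 1 with $\chi=1/2$, since on $\ker B$ we have $X^+=(1-a/2)X$.

Fix $t_1<1$ and let $t\le t_1$ be good. With $o=X+B^TY$ we have $\xi-g=t(2J(o)-o)$. Hence

$$\langle g,\xi\rangle=\tfrac14(\|o\|^2-\|\xi-g\|^2)\ge\tfrac14(1-t_1^2)\|o\|^2 .$$

Thus (12) bounds the $\ell^2$ norms of $\rho^{-k}o_k$ and $\rho^{-k}\xi_k$. The first relation in (4) then bounds that of $\rho^{-k}X_k$, and $B^TY=o-X$ bounds that of $\rho^{-k}Y_k$. We obtain

$$\sum_k\rho^{-2k}\|u_k\|^2\le C'\|u_0\|^2,$$

where $C'$ may depend on $B$ and $t_1$, but not on $t$. So every orbit has an index $1\le k\le k_0:=\lceil16C'\rceil$ with $\rho^{-k}\|u_k\|\le\|u_0\|/4$.

The maps $\Phi_t$ are uniformly Lipschitz, vanish at $0$, and satisfy $\|\Phi_t(u)-\Phi_{t'}(u)\|\le C|t-t'|\|u\|$. If $|t'-t|$ is below a positive number independent of $t$ and $u_0$, the orbit $u'$ of $\rho\Phi_{t'}$ from $u_0$ therefore satisfies $\rho^{-k}\|u'_k\|\le\|u_0\|/2$ at the same index. Repeating the argument from $u'_k$ shows that $t'$ is good.

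Finitely many such steps reach $t_1$, so every $t<1$ is good. The constants in the three estimates do not depend on $t$. Letting $t\to1$ for each fixed $k$, and in each finite partial sum, completes the proof. □

**Theorem 2** *Under (C), the NPC-PDHG sequence converges to a point of $\Omega^*$.*

*Proof* Apply Theorem 1 with $\rho=1$ and $\bar v\in\Omega^*$. The sequence is bounded and $v^k-Tv^k\to0$. Since $T$ is continuous, some subsequence $v^{k_j}$ converges to a fixed point $v^\infty\in\Omega^*$. Applying Theorem 1 from time $k_j$ with $\bar v=v^\infty$ gives

$$\sup_{k\ge k_j}\|v^k-v^\infty\|\le C\|v^{k_j}-v^\infty\|\to0.\qquad\square$$

**Theorem 3** *Under (C), for all $N\ge0$,*

$$\|v^N-v^{N+1}\|^2+\|v^N-\tilde v^N\|^2\le\frac{C\operatorname{dist}(v^0,\Omega^*)^2}{N+1}.$$

*For each fixed problem and starting point, the left side is $o(1/N)$.*

*Proof* Theorem 1 gives $\|\Delta v^N\|^2\le C\|\Delta v^k\|^2$ for $k\le N$, and $\sum_k\|\Delta v^k\|^2\le C\operatorname{dist}(v^0,\Omega^*)^2$. Sum the first inequality over $0\le k\le N$ for the first claim, and over $N/2\le k\le N$ for the second. Then use (7). □

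### 3.1 Exact step-size conditions

Here "converges" means that the iterates tend to a saddle point from every starting point.

**Theorem 4** *Let $q,\mu>0$, and suppose that either*

*(a) $1\le a<2$ and $q\le3\mu/2$, or*

*(b) $a=1$ and $q\le5\mu$.*

*Let $\kappa>0$. NPC-PDHG converges on every problem (1) with $\|A\|^2=\kappa rs$ if and only if $\kappa<\kappa_*$. In that case (C) holds with $\Sigma=[0,\kappa]$.*

*Proof* If $\kappa\ge\kappa_*$, take $f=0$, $b=0$ and $A=\sqrt{rs}\operatorname{diag}(\sqrt{\kappa_*},\sqrt\kappa)$. The only saddle point is $0$. Since $QVU$ vanishes at $\kappa_*$, Lemma 1 with $\chi=1$ rules out convergence.

For the converse, let $0\le\lambda\le\kappa<\kappa_*$. The three positivity requirements of (C) hold by the definition of $\kappa_*$.

In case (a) we show $Q<U+\sqrt2V$, which implies (C1). If $6h\lambda\le\nu$, then $h\lambda\le7\mu/12$. This gives $(2\sqrt2-1)h\lambda\le2\sqrt2\mu-q$, and so $Q\le\sqrt2V$.

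Otherwise $h>0$, and the minimizer $\nu/(6h)$ of $U$ lies in $[0,\kappa_*)$. Hence $\nu^2<48h$. The assumption $q\le3\mu/2$ gives $q-(\sqrt2-1)\mu\le0.311\nu$. Therefore

$$Q-U-\sqrt2V=2\lambda\big[q-(\sqrt2-1)\mu-(2-\sqrt2)h\lambda\big]-4\le\frac{48\,(0.311)^2}{2(2-\sqrt2)}-4<0 .$$

In case (b) we may assume $q>3\mu/2$. We verify (C2), which reads $5h\lambda<6\mu-q$ and is clear if $h\le0$. Let $h>0$. Since $a=1$, we have $\mu=p+c$ and $h=pc\le\mu^2/4$. Thus $\nu^2>48h$, and

$$5h\lambda<5h\kappa_2\le\frac{10\mu^2}{\nu+\sqrt{\nu^2-12\mu^2}} .$$

For $3\mu/2<q\le4\mu$, the right side is at most $10\mu^2/(q+2\mu)\le6\mu-q$. For $4\mu\le q\le5\mu$, it is at most $10\mu/(6+\sqrt{24})<\mu\le6\mu-q$. Theorem 2 now applies. □

When $h>0$, the quadratic $U$ may become positive again after its second zero. A particular matrix can then allow steps beyond $\kappa_*$.

**Theorem 5** *Let $q,\mu,h>0$, $1\le a<2$ and $2\mu(q-\mu)\le3h$. Fix $A$, $r$ and $s$. NPC-PDHG converges on every problem (1) with this matrix if and only if each nonzero eigenvalue $\lambda$ of $A^TA/(rs)$ satisfies*

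$$h\lambda<\min\{q,\mu\}\qquad\text{and}\qquad 4-\nu\lambda+3h\lambda^2>0.\tag{13}$$

*In that case (C) holds with $\Sigma$ consisting of these eigenvalues and $0$.*

*Proof* For necessity, take $f=0$ and $b=0$. The plane spanned by a right and a left singular vector for $\lambda$ is invariant and contains no saddle point other than $0$. Lemma 1 with $\chi=1$ gives (13).

For sufficiency, let $\lambda\in\Sigma$. Since $\lambda<\mu/h$, we have $Q-V/2=(q-\mu)\lambda\le3/2$. Suppose $Q\ge U+\sqrt2V$. Then $(\sqrt2-\frac12)V\le\frac32$, and

$$4\le2Q-(\sqrt2-1)V\le3+(2-\sqrt2)V\le3+\frac{3(2-\sqrt2)}{2\sqrt2-1}<4 .$$

This contradiction proves (C1), and Theorem 2 applies. □

The next proposition shows that a contraction argument cannot give these theorems, and that some restriction on $q/\mu$ is needed. Its second part uses roots-of-unity cycles, as in the heavy-ball analysis of [5].

**Proposition 2** *Let $0<a<2$, and let $Q,V,U$ be positive at some $\lambda>0$. Take $A=\sqrt{\lambda rs}\,I_2$ and $b=0$.*

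*(i) If $V<\gamma Q$, there is no norm $|\cdot|$ on $\mathbb R^4$ such that $|Tv|\le|v|$ for all $v$ and all finite convex $f$ for which $0$ is a saddle point.*

*(ii) If $a=1$ and $Q\ge3$, the method has a cycle of period three for some finite polyhedral convex $f$.*

*Proof* Identify $\mathbb R^2$ with $\mathbb C$. For $z\ne1,1-a$ put

$$\mathcal K=\frac{w+P+Q/w}{w+a},\qquad X_0=\frac{a-p\lambda}{w+a},\qquad Y_0=\frac{\sqrt\lambda\,(cX_0-c-d+2h\lambda)}w .$$

Substitution shows that $u_k=z^k(X_0,Y_0)$, $\xi_k=z^k$ and $g_k=-\mathcal Kz^k$ satisfy (4). In the coordinates $u=(x,\sqrt{s/r}\,y)$, the method for $f=rF$ thus maps $u_k$ to $u_{k+1}$ whenever $g_k\in\partial F(\xi_k)$.

(i) By (5) with $\Pi=1$, we have $\operatorname{Re}\mathcal K<0$ somewhere on the unit circle. By continuity this also holds at some $z$ with $|z|>1$. Then $\langle g_k,\xi_k\rangle>0$, so $u_0\ne0$. The function $F_k=\max\{0,\langle g_k,\cdot-\xi_k\rangle\}$ is minimized at $0$ and has $g_k\in\partial F_k(\xi_k)$. A norm as in (i) would give $|u_{k+1}|\le|u_k|$ for all $k$, although $u_k$ is unbounded.

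(ii) For $z=e^{2\pi i/3}$, formula (5) gives

$$\operatorname{Re}[(1-z^{-1})\mathcal K]=\tfrac{3-Q}2\le0,\qquad \operatorname{Re}[(1-z)\mathcal K]=\tfrac{3U-Q}4\le0 .$$

Hence $\langle g_j,\xi_k-\xi_j\rangle\le0$ for all $j,k$. The function $F=\max_{0\le j\le2}\langle g_j,\cdot-\xi_j\rangle$ therefore has $g_k\in\partial F(\xi_k)$ for every $k$. □

Suppose $a=1$, $h\ge0$ and $q>6\mu>0$. Then $h\kappa_2\le2\mu^2/\nu<\mu$, so $\kappa_*=\kappa_2$. At this point $Q+V=4$ and $3V<Q$, so $Q>3$. By part (ii), cycles occur below $\kappa_*$. The constant $5$ in Theorem 4(b) thus cannot be raised above $6$.

*Remark 1* The conditions of [1] formally admit two further cases, and neither can be retained as stated.

- For $h<0$ they allow $q\le0$. If $q<0$, then $Q<0$ for small $\lambda$, and Lemma 1 gives divergence. We do not treat the borderline case $q=0$.
- They allow $\omega_2=-\omega_1=2$ with $\alpha\ne0$. There a sign slip in equation (22) of [1] matters, although it is harmless when $\alpha\omega_1=0$. For example, $\alpha=-1/4$ and $\beta=5/4$ satisfy the conditions of [1] for small $\kappa$. These values give $\mu=-1/4$, and the method diverges by Lemma 1.

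## 4 Extension to an anchored method

We now add a Halpern-type anchor [6]. Fix a positive integer $\ell$, and put $\epsilon_j=1/(\ell2^j)$ and $k_j=\ell^2(2^j-1)$ for $j\ge0$. The anchored NPC-PDHG method is

$$v^{k+1}=(1-\epsilon_j)Tv^k+\epsilon_jv^0,\qquad k_j\le k<k_{j+1}.\tag{14}$$

It needs no additional proximal evaluations or matrix products.

**Theorem 6** *Assume (C). There is $\ell_0$, depending only on the correction parameters and $\Sigma$, such that for $\ell\ge\ell_0$ the iterates of (14) and their predictors satisfy*

$$\|v^N-\tilde v^N\|^2\le\frac{C\ell^4\operatorname{dist}(v^0,\Omega^*)^2}{(N+1)^2},\qquad N\ge0 .$$

*Proof* Let $R=\operatorname{dist}(v^0,\Omega^*)$ and $W_\epsilon(v)=(1-\epsilon)(v-Tv)+\epsilon(v-v^0)$. For arbitrary $v,\bar v$, the difference $W_\epsilon(v)-W_\epsilon(\bar v)$ is represented by $e=(1-\epsilon)\delta+\epsilon u$, where $\delta=u-\Phi(u)$. For $\epsilon\le1/2$, Lemma 2 gives

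$$\epsilon\|u\|_H^2\le\langle u,e\rangle_H+C\|e\|^2+C\epsilon^2\|u\|^2 .$$

For small $\epsilon$ it follows that

$$\epsilon\|v-\bar v\|\le C\|W_\epsilon(v)-W_\epsilon(\bar v)\|.\tag{15}$$

The continuous map $W_\epsilon$ is therefore injective with closed range. Its range is also open, by invariance of domain. Hence $W_\epsilon$ is onto and has a zero $v_\epsilon$.

Taking $\bar v$ in (15) to be the saddle point nearest to $v^0$ gives

$$\epsilon\|v-v^0\|+\|v-Tv\|\le C\big(\|W_\epsilon(v)\|+\epsilon R\big).\tag{16}$$

With reference point $v_{\epsilon_j}$, stage $j$ of (14) reads $u_{k+1}=(1-\epsilon_j)\Phi(u_k)$, and its step at $v$ is $-W_{\epsilon_j}(v)$. Put $R_j=\|W_{\epsilon_j}(v^{k_j})\|/\epsilon_j$. For large $\ell$, Theorem 1 gives

$$\|W_{\epsilon_j}(v^k)\|\le C(1-\epsilon_j)^{k-k_j}\epsilon_jR_j,\qquad k_j\le k\le k_{j+1}.\tag{17}$$

The left side of (16) bounds $\|W_{\epsilon/2}(v)\|$, and $\epsilon_j(k_{j+1}-k_j)=\ell$. Thus

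$$R_{j+1}\le C\exp(-\ell)R_j+CR .$$

Choose $\ell_0$ so large that also $C\exp(-\ell_0)\le1/2$. Since $T$ is Lipschitz, $R_0\le C\ell R$. Hence $R_j\le C\ell R$ for all $j$.

For $k_j\le N<k_{j+1}$ we have $\epsilon_j\le2\ell/(N+1)$. By (16) and (17),

$$\|v^N-Tv^N\|\le C\ell\epsilon_jR\le\frac{C\ell^2R}{N+1} .$$

Inequality (7) finishes the proof. □

## 5 Numerical examples

Table 1 compares the bound (2) of [1] with the exact threshold (3). The entries are rounded values of these formulas, and Theorem 4 applies to every row. We make no claim about running times.

**Table 1** Upper limits on $\kappa=\|A\|^2/(rs)$, with $\omega_1=-\omega_2$

| $\alpha$ | $\beta$ | $\omega_2$ | Bound of [1] | Exact threshold $\kappa_*$ |
|---|---|---|---|---|
| 0 | any | 0 | 4 | 4 |
| 0 | 3.7 | 0.1 | 2.83 | 4.04 |
| 0 | 5 | 0.1 | 2.33 | 4.04 |
| 0 | 10 | 0.1 | 0.39 | 1.40 |
| 0 | 1 | 0.4 | 2.70 | 4.76 |
| 0 | 1 | 0.6 | 1.92 | 1.93 |
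| −2 | 1 | 0.1 | not covered | 3.96 |

The first row is the method of [14]. The second row has the parameters of the experiments in [1]. There $V<Q$ as soon as $\lambda>0.73/0.2475\approx2.95$. By Proposition 2(i), no norm independent of $f$ gives a contraction inequality between this value and $4.04$. The method nevertheless converges throughout that range.

In matrix completion, $A^TA$ is a projection, so $\kappa$ is the only nonzero eigenvalue of $\Lambda$. For such a matrix and the parameters of the sixth row, Theorem 5 shows that the method converges for all $f$ and $b$ exactly when

$$\kappa\in(0,\,1.928\ldots)\cup(4.321\ldots,\,6.25).$$

More generally, let $\alpha=0$, $\beta=1$ and $\omega_2=-\omega_1=\omega$ with $|\omega|<1$. For these matrices, every $\kappa$ slightly below $4/(1-\omega^2)$ is then admissible.

## 6 Conclusion

We determined the exact step-size threshold of NPC-PDHG for problem (1) on the parameter region of Theorem 4, and an exact criterion for each matrix on the region of Theorem 5. Neither result needs the equality constraints of [1]. Under condition (C), the squared residual is $o(1/N)$, and anchoring improves it to $O(1/N^2)$. For given correction parameters and $\Sigma$, the constants are independent of $f$ and of the dimension, but we have not computed them. The exact threshold for the remaining parameters, where nonlinear cycles can appear before linear instability, is not determined here. The two-function model of [1, Section 4] is also outside the scope of this paper.

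## References

1. Alipour, F., Eslahchi, M.R., Hajarian, M.: A new prediction-correction primal-dual hybrid gradient algorithm for solving convex minimization problems with linear constraints. Manuscript (equation numbers refer to this version)
2. Banert, S., Upadhyaya, M., Giselsson, P.: The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. arXiv:2309.03998 (2023)
3. Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. 40, 120–145 (2011)
4. Freeman, R.A.: Noncausal Zames–Falb multipliers for tighter estimates of exponential convergence rates. In: Proc. American Control Conference (2018)
5. Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291 (2023)
6. Halpern, B.: Fixed points of nonexpanding maps. Bull. Amer. Math. Soc. 73, 957–961 (1967)
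7. He, B.S., Ma, F., Xu, S., Yuan, X.M.: A generalized primal-dual algorithm with improved convergence condition for saddle point problems. SIAM J. Imaging Sci. 15, 1157–1183 (2022)
8. He, B.S., You, Y.F., Yuan, X.M.: On the convergence of primal-dual hybrid gradient algorithm. SIAM J. Imaging Sci. 7, 2526–2537 (2014)
9. He, B.S., Yuan, X.M.: Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective. SIAM J. Imaging Sci. 5, 119–149 (2012)
10. Hestenes, M.R.: Multiplier and gradient methods. J. Optim. Theory Appl. 4, 303–320 (1969)
11. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26, 57–95 (2016)
12. Lieder, F.: On the convergence rate of the Halpern-iteration. Optim. Lett. 15, 405–418 (2021)
13. Lu, H., Yang, J.: Restarted Halpern PDHG for linear programming. arXiv:2407.16144 (2024)
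14. Ma, F., Bi, Y., Gao, B.: A prediction-correction-based primal-dual hybrid gradient method for linearly constrained convex minimization. Numer. Algorithms 82, 641–662 (2019)
15. Megretski, A., Rantzer, A.: System analysis via integral quadratic constraints. IEEE Trans. Automat. Control 42, 819–830 (1997)
16. Moreau, J.J.: Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. France 93, 273–299 (1965)
17. Upadhyaya, M.: The Chambolle–Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$. arXiv:2604.06423 (2026)
18. Willems, J.C., Brockett, R.W.: Some new rearrangement inequalities having application in stability analysis. IEEE Trans. Automat. Control 13, 539–549 (1968)
19. Xu, S., He, B.S.: Adaptive primal dual hybrid gradient algorithms based on average spectrum for saddle point problems. arXiv:2603.00644 (2026)
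20. Zames, G., Falb, P.L.: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control 6, 89–108 (1968)
21. Zhu, M., Chan, T.F.: An efficient primal-dual hybrid gradient algorithm for total variation image restoration. CAM Report 08-34, UCLA (2008)
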